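# Estimating the Characteristic Function of a Smooth Image: The Exact Range of Uniform Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider observations that are an unknown smooth function of an absolutely continuous random vector. Their distribution may be singular. For every Denjoy–Carleman class of functions with a log-convex weight, we determine exactly on which growing balls the characteristic function can be estimated uniformly consistently. The whole space is attainable if and only if the class is quasianalytic. For Gevrey classes and a $k$-dimensional vector, the Csörgő–Totik range can be exceeded if and only if the Gevrey index is at most $1+1/k$. One estimator, based on near ties in the sample, is strongly consistent in all cases in which a consistent estimator exists.

*Key words:* Empirical characteristic function, consistency, singular distribution, Denjoy–Carleman class

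## 1. Introduction

Let $X_1,X_2,\dots$ be independent random vectors in $R^d$ with common distribution $F$ and characteristic function $f(t)$. An estimator $\tilde f_n(t)$ is, for each $t$, a Borel function of $X_1,\dots,X_n$. Given $T_n\in[1,\infty]$, we call it *consistent on the range $T_n$* if

$$\sup_{|t|\le T_n}|\tilde f_n(t)-f(t)|\to0$$

in probability, and strongly consistent if this holds almost surely.

By Csörgő and Totik (1983), the empirical characteristic function is strongly consistent for every $F$ when $\log T_n=o(n)$, and for absolutely continuous $F$ this condition on $T_n$ cannot be relaxed. For discrete $F$ one may take $T_n=\infty$ (Feuerverger and Mureika, 1977). Lebedeva and Ushakov (2007) reached $T_n=\infty$ for all mixtures of discrete and absolutely continuous distributions on the line, by smoothing only those observations which are not tied with another one. They suspected that singular components make this impossible, and regarded such components as unlikely in applications.

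There is, however, a common model which produces singular distributions:

$$X=g(\xi),$$

where $\xi$ has a density in $R^k$ and $g$ is smooth. For $k<d$ it describes data on an unknown curve or surface. Even for $k=d=1$, a smooth $g$ can send a set of positive measure onto a null set without creating atoms. We ask how far in $t$ the characteristic function of such data can be estimated, when only the smoothness class of $g$ is known.

Theorem 2 gives a necessary and sufficient condition for each Denjoy–Carleman class. For the Gevrey class of index $s$, where the $j$-th derivatives are locally bounded by $A^j(j!)^s$, an estimator consistent throughout the model exists precisely for the following ranges:

$$\begin{array}{ll}
\text{all } T_n\le\infty, & \text{if } s=1,\\[2pt]
\log T_n=O\big(n^{1/(k(s-1))}\big), & \text{if } 1<s\le 1+1/k,\\[2pt]
\log T_n=o(n), & \text{if } s>1+1/k.
\end{array}$$

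The answer does not depend on $d$. The first line, with $k=d=1$, includes all distributions treated by Lebedeva and Ushakov. The second gives ranges which are finite but longer than that of the empirical characteristic function. The last shows that for less regular maps no estimator improves on the Csörgő–Totik range. Consistency is always meant for each fixed distribution, and we do not study rates.

Our estimator replaces the ties of Lebedeva and Ushakov by near ties of one-dimensional projections. On the line it is built from variable kernel estimators of the type of Breiman et al. (1977), combined by the method of Lepski (1990). The analytic tools are Bang's (1953) method for flat points and the classical cutoff functions in Hörmander (1990). Related tools are applied to deterministic oscillatory integrals by Zhang and Zhu (2026). The lower bound combines the randomization of unobserved cells, as in Devroye and Györfi (1990), with Dirichlet's approximation theorem, which Csörgő and Totik used for the empirical characteristic function.

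## 2. Near ties

In this section $F$ is arbitrary. Let $\varphi(y)=\max(0,1-|y|)$. For $0<c\le1/8$ and $n\ge2$ put $m=\lceil cn\rceil\le n/2$, $h=e^{-cn}$, and

$$w(t,x)=\varphi\Big(h\min_{j\le m}|\langle t,x-X_j\rangle|\Big).$$

Define

$$f_n(t;c)=\frac1{n-m}\sum_{r=m+1}^n e^{i\langle t,X_r\rangle}w(t,X_r),\qquad
\bar f_n(t;c)=\int e^{i\langle t,x\rangle}w(t,x)\,dF(x).$$

Thus an observation contributes at frequency $t$ only if its projection on $t$ is nearly tied with that of one of $X_1,\dots,X_m$. The next theorem bounds the random error of $f_n(t;c)$ over all frequencies, with no assumption on $F$.

**Theorem 1.** *For every $F$ and every $0<c\le1/8$, almost surely*

$$\limsup_{n\to\infty}\ \sup_{t\in R^d}|f_n(t;c)-\bar f_n(t;c)|\le22\sqrt d\,c^{1/3}.$$

**Proof.** Put $\delta=c^{1/3}\le1/2$ and fix the sample. Divide the unit circle into at most $7/\delta$ arcs of length at most $\delta$. Call $t$ and $t'$ equivalent if

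(i) for each $j\le m$, the points $e^{i\langle t,X_j\rangle}$ and $e^{i\langle t',X_j\rangle}$ lie in the same arc;

(ii) each of the affine functions $t\mapsto\langle t,X_r-X_j\rangle-l\delta$, where $j\le m<r\le n$ and $l$ is an integer with $|l|\le\lceil1/(h\delta)\rceil$, has the same sign at $t$ and $t'$.

A family of $H$ affine functions on $R^d$ has $O(H^d)$ sign vectors (Matoušek, 2002, Section 6.1). Hence the number of classes is at most $\mathcal N=C_d(7/\delta)^m(n^2e^{cn}/\delta)^d$, and

$$\limsup n^{-1}\log\mathcal N\le c(3/\delta+d)\le4d\delta^2.$$

Let $t,t'$ be equivalent. By (ii), the numbers $\langle t,X_r-X_j\rangle$ and $\langle t',X_r-X_j\rangle$ either differ by at most $\delta$, or both have modulus at least $1/h$. So $|w(t,X_r)-w(t',X_r)|\le\delta$. If $w(t,X_r)>0$, the first alternative holds for some $j$, and (i) gives $|e^{i\langle t,X_r\rangle}-e^{i\langle t',X_r\rangle}|\le2\delta$. Therefore the corresponding summands of $f_n(t;c)$ and $f_n(t';c)$ differ by at most $3\delta$.

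Condition on $X_1,\dots,X_m$, and denote the supremum in the theorem by $\Delta_n$. Apply symmetrization, and then the maximal inequality for finitely many Rademacher sums to the real and imaginary parts (see Boucheron et al., 2013). This gives

$$E(\Delta_n\mid X_1,\dots,X_m)\le2\left(3\delta+2\sqrt{\frac{2\log(2\mathcal N)}{n-m}}\right)\le22\sqrt d\,\delta+o(1),$$

with a nonrandom $o(1)$. Changing one of $X_{m+1},\dots,X_n$ changes $\Delta_n$ by at most $4/n$. The bounded differences inequality and the Borel–Cantelli lemma complete the proof. ■

We now remove the parameter $c$. Put $c_l=8^{-l}$ and $\varepsilon_l=23\sqrt d\,2^{-l}$. Let $l(t)$ be the largest $l\in\{1,\dots,n\}$ such that

$$|f_n(t;c_j)-f_n(t;c_r)|\le\varepsilon_j+\varepsilon_r\quad\text{for all } j,r\le l, \tag{1}$$

and define

$$\hat f_n(t)=f_n(t;c_{l(t)}).$$

This estimator depends only on the sample.

**Lemma 1.** *Suppose that for each $0<c\le1/8$*

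$$\sup_{|t|\le T_n}|\bar f_n(t;c)-f(t)|\xrightarrow{a.s.}0. \tag{2}$$

*Then $\hat f_n$ is strongly consistent on the range $T_n$.*

**Proof.** Fix $l$. By Theorem 1 and (2), almost surely for all large $n$ we have $|f_n(t;c_j)-f(t)|\le\varepsilon_j$ for all $j\le l$ and $|t|\le T_n$. For these $t$ we get $l(t)\ge l$, and (1) gives $|\hat f_n(t)-f(t)|\le3\varepsilon_l$. Since $l$ is arbitrary, the lemma follows. ■

## 3. Smooth images

Let $M_0=1,M_1,M_2,\dots$ be positive numbers such that $q_j=M_{j-1}/M_j$ is nonincreasing and tends to zero. An infinitely differentiable map $g:U\to R^d$, with $U\subset R^k$ open, belongs to the Denjoy–Carleman class $C\{M\}$ if on each compact subset of $U$

$$\|D^jg\|\le A^jM_j,\qquad j\ge1,$$

for some constant $A$. Here $\|\cdot\|$ is the norm of a multilinear map. By the Denjoy–Carleman theorem, the class is quasianalytic (a function on a connected domain is determined by its Taylor series at one point) if and only if $\sum q_j=\infty$.

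Denote by $\mathcal P(M,k,d)$ the set of distributions of $g(\xi)$, where $U\subset R^k$ is any open set, not necessarily connected, $g\in C\{M\}$, and $\xi$ has any density on $U$.

For $1\le S<\infty$ define

$$b=b(S)=\max_{j\ge1}(SM_j)^{-1/j},\qquad a_j=\min(b,q_j),\qquad R(S)=\sum_{j\ge1}a_j.$$

The function $R$ is positive and nonincreasing. Put $R(S)=R(1)$ for $S<1$ and $R(\infty)=\lim_{S\to\infty}R(S)$. In the quasianalytic case $R\equiv\infty$. Otherwise $R$ is finite, and $R(\infty)=0$ because $b(S)\to0$. Roughly, $R(S)$ is the distance which a function of the class needs to rise from a flat point to height $1/S$.

**Theorem 2.** *Let $k,d\ge1$ and $T_n\in[1,\infty]$. An estimator which is consistent on the range $T_n$ for every $F\in\mathcal P(M,k,d)$ exists if and only if*

$$\liminf_{n\to\infty}\ n\,R(T_ne^{-cn})^k>0\quad\text{for every } c>0. \tag{3}$$

*Under (3), $\hat f_n$ is strongly consistent on this range for every $F\in\mathcal P(M,k,d)$.*

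*If (3) fails, there is $\kappa>0$ with the following property. For every estimator there is $F\in\mathcal P(M,k,d)$ such that, along a fixed subsequence of sample sizes, the error on $|t|\le T_n$ is almost surely eventually at least $\kappa$. One can take $\xi$ uniform on the unit cube and, if $d>k$, take $g$ to be the parametrization of a graph.*

We first record a property of the numbers $a_j$. Let the maximum defining $b$ be attained at $j_0$. Then $SM_jb^j\ge1$ for all $j\ge0$, with equality at $j_0$. Comparison with $j_0\pm1$ gives $q_{j_0+1}\le b\le q_{j_0}$. Thus $a_j=b$ for $j\le j_0$ and $a_j=q_j$ for $j>j_0$. It follows that

$$L_j:=\frac1{Sa_1\cdots a_j}\le M_j\quad(j\ge1),\qquad L_j=M_j\quad(j\ge j_0). \tag{4}$$

The following lemma is an application of Bang's method to the sequence $L_j$. Compare Nazarov et al. (2004) and Rainer (2022, Lemma 3.1).

**Lemma 2.** *Let $\gamma$ be a smooth real function on an open ball $\Omega\subset R^k$, with $\|D^j\gamma\|\le A^jM_j$ for all $j\ge1$. Suppose that $D^j\gamma(z)=0$ for all $j\ge1$ at a point $z\in\Omega$. If $1\le S<\infty$ and $\rho$ is a real number with $0<\rho\le R(S)/2$, then*

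$$|\nabla\gamma(v)|\le\frac{eA}{S\rho}\qquad\text{for } v\in\Omega,\ |v-z|\le\frac{\rho}{3A}.$$

**Proof.** By rescaling we may take $A=1$. Put

$$B(v)=\sup_{j\ge1}\frac{\|D^j\gamma(v)\|}{e^jL_j}.$$

Let $r\ge j_0$, $v,v'\in\Omega$, $x=|v'-v|$ and $\beta=\max(B(v),e^{-r})$. For $j\ge r$ we have $\|D^j\gamma(v')\|\le L_j\le\beta e^jL_j$, by (4). For $j<r$ we use Taylor's formula, the equality $M_r=L_r$, and the bound $L_{j+l}\le L_ja_r^{-l}$ for $j+l\le r$. They give

$$\|D^j\gamma(v')\|\le\beta\sum_{l=0}^{r-j}e^{j+l}L_{j+l}\frac{x^l}{l!}\le\beta e^jL_j\exp(ex/a_r).$$

Hence $B(v')\le\beta\exp(ex/a_r)$. Taking $r=\max(j,j_0)$, so that $a_r=a_j$, we obtain for every $j\ge1$

$$B(v)\le e^{-j},\quad|v'-v|\le a_j/e\quad\Longrightarrow\quad B(v')\le e^{1-j}. \tag{5}$$

Now let $r=\lfloor\rho/b\rfloor$ and $|v-z|\le\rho/3$. Then $\sum_{j>r}a_j\ge R(S)-rb\ge\rho>e|v-z|$. So for some $r'>r$ the segment from $z$ to $v$ splits into successive pieces of lengths at most $a_{r'}/e,\dots,a_{r+1}/e$. Since $B(z)=0$, repeated use of (5) gives $B(v)\le e^{-r}$. Finally $L_1=1/(Sb)$, and therefore

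$$|\nabla\gamma(v)|\le\frac{e^{1-r}}{Sb}\le\frac{e^2e^{-\rho/b}}{Sb}\le\frac e{S\rho}.\qquad ■$$

**Proof of Theorem 2.** *Sufficiency.* Assume (3), and write $X_j=g(\xi_j)$, where the $\xi_j$ are independent with density $p$. We set $p=0$ outside $U$. Fix $0<c\le1/8$. By Lemma 1 it is enough to prove (2). By (3) there is $\delta>0$ such that, with $\rho_n=\delta n^{-1/k}$,

$$R(T_ne^{-cn/2})\ge2\rho_n\quad\text{for all large } n. \tag{6}$$

For an integer $K\ge1$, partition $R^k$ by a grid of cubes of side $\sigma_n=Kn^{-1/k}$. Let $Q_n(u)$ be the cube containing $u$, and $p_n(u)$ the average of $p$ over it. Then $p_n\to p$ almost everywhere and in $L^1$. Call a cube *empty* if it contains none of $\xi_1,\dots,\xi_m$, and put

$$V_n=\int\min(p(u),K)\,I_{(Q_n(u)\text{ is empty})}\,du.$$

We have $EV_n\le\int p\exp(-cK^kp_n)\to\int p\exp(-cK^kp)$. Changing one $\xi_j$ changes $V_n$ by at most $K^{k+1}/n$. By the bounded differences inequality and the Borel–Cantelli lemma, almost surely for every $K$

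$$\limsup_{n\to\infty}\int p(u)I_{(Q_n(u)\text{ is empty})}\,du\le\alpha(K):=\int(p-K)_++\int pe^{-cK^kp}. \tag{7}$$

Note that $\alpha(K)\to0$ as $K\to\infty$. Fix an outcome for which (7) holds. The rest of the argument is deterministic.

Take any subsequence of sample sizes and any points $t_n$ with $|t_n|\le T_n$. It suffices to show that $f(t_n)-\bar f_n(t_n;c)\to0$ along a further subsequence. We choose this subsequence so that, in a fixed orthonormal basis $\theta_1,\dots,\theta_d$,

$$t_n=\sum_{l=1}^d\lambda_{n,l}\theta_l,\qquad|\lambda_{n,l+1}|\le o(1)\,|\lambda_{n,l}|. \tag{8}$$

To do so, take for $\theta_1$ a limit point of $t_n/|t_n|$, and repeat with the projections of $t_n$ on the orthogonal complement. If at some step the vectors vanish along a subsequence, complete the basis arbitrarily. Put $\lambda_{n,d+1}=0$, and define

$$g_l=\langle\theta_l,g\rangle,\qquad y_n=\langle t_n,g\rangle,\qquad\psi_n(y)=\min\Big(1,\ h\min_{j\le m}|y-y_n(\xi_j)|\Big).$$

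Let $G_n=e^{iy_n}\psi_n(y_n)$ on $U$ and $G_n=0$ elsewhere. Let $\bar G_n(u)$ be the average of $G_n$ over $Q_n(u)$. Since $|G_n|\le1$ and $p_n\to p$ in $L^1$,

$$f(t_n)-\bar f_n(t_n;c)=\int pG_n=\int p_nG_n+o(1)=\int p\bar G_n+o(1). \tag{9}$$

We shall prove that, for each $K$ and almost every $u\in U$,

$$\bar G_n(u)\,I_{(Q_n(u)\text{ is not empty})}\to0. \tag{10}$$

Then (7), (9) and dominated convergence give $\limsup|f(t_n)-\bar f_n(t_n;c)|\le\alpha(K)$, and letting $K\to\infty$ proves (2).

For $u\in U$ let $l$ be the first index with $\nabla g_l(u)\ne0$, and let $l=d+1$ if there is none. Let $Z_l\subset U$ be the set where all derivatives of positive order of $g_1,\dots,g_{l-1}$ vanish, with $Z_1=U$. The gradient of a smooth function vanishes at almost every point of its zero set. By induction on the order of the derivative, almost every $u$ belongs to the corresponding $Z_l$. Hence almost every $u$ is a density point of this set.

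Fix such a $u$, and a ball around it on which $\|D^jg\|\le A^jM_j$ for all $j\ge1$. By the density property, the distance from $v$ to $Z_l$ is $o(\sigma_n)=o(\rho_n)$, uniformly in $v\in Q_n(u)$. Put $S_n=\max(1,|t_n|e^{-cn/2})$. By (6), $R(S_n)\ge2\rho_n$. So for large $n$ Lemma 2 gives

$$|\lambda_{n,r}\nabla g_r(v)|\le|t_n|\frac{eA}{S_n\rho_n}=O(ne^{cn/2}),\qquad r<l,\quad v\in Q_n(u).$$

Together with (8), this yields

$$\nabla y_n(v)=\lambda_{n,l}\big(\nabla g_l(u)+o(1)\big)+O(ne^{cn/2}) \tag{11}$$

uniformly on $Q_n(u)$. The first term is absent if $l=d+1$. We split the sample sizes into two groups.

Suppose $|\lambda_{n,l}|\le e^{3cn/4}$. Then $|\nabla y_n|=O(e^{3cn/4})$ on $Q_n(u)$. If this cube contains some $\xi_j$ with $j\le m$, then throughout the cube

$$|G_n|\le h|y_n-y_n(\xi_j)|=O(e^{-cn/4}).$$

Suppose $|\lambda_{n,l}|>e^{3cn/4}$. Choose a coordinate $\nu$ with $\partial_\nu g_l(u)\ne0$, and put $\Lambda_n=\lambda_{n,l}\partial_\nu g_l(u)$. By (11), $\partial_\nu y_n=\Lambda_n(1+o(1))$ on the cube. Consider a segment crossing the cube in direction $\nu$, and let $y',y''$ be the values of $y_n$ at its ends. The integral of $G_n$ over the segment equals

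$$\frac1{\Lambda_n}\int_{y'}^{y''}e^{iy}\psi_n(y)\,dy+o(\sigma_n).$$

We have $0\le\psi_n\le1$ and $|\psi_n'|\le h$ almost everywhere. Integration by parts therefore bounds this expression by

$$2/|\Lambda_n|+2h\sigma_n+o(\sigma_n)=o(\sigma_n),$$

uniformly over the segments. Hence $\bar G_n(u)\to0$ along this group. This proves (10), and with it the sufficiency.

*Necessity.* Suppose that (3) fails. Then for some $c>0$

$$nR(T_ne^{-cn})^k\to0 \tag{12}$$

along an infinite set of $n$. By monotonicity of $R$ we may take $c\le1$. Clearly $\sum q_j<\infty$. If some $T_n$ are infinite, replace them by finite numbers so large that (12) still holds. Then $T_ne^{-cn}\to\infty$ along the set. We select from it a rapidly increasing sequence $n_1,n_2,\dots$ and write

$$S_l=T_{n_l}e^{-cn_l}\ge1,\qquad\eta_l=2^{-l}/S_l,\qquad m_l=\lfloor cn_l/4\rfloor.$$

Let $E_0=[0,1]^k$ and $N_0=1$. Suppose that $E_{l-1}$ is a union of $N_{l-1}$ disjoint equal cubes, of total volume at least $1/2$, and take $n_l\ge N_{l-1}$. Divide each of these cubes into $\lceil(2n_l/N_{l-1})^{1/k}\rceil^k$ equal cubes, called the *cells of level $l$*. Their number $N_l$ and their common volume $|Q|$ satisfy

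$$2n_l\le N_l\le2^{k+1}n_l,\qquad|Q|\ge2^{-k-2}/n_l. \tag{13}$$

For a cell $Q$, let $Q^*$ be the concentric cube whose side is shorter by $2R(S_l)$. Let $E_l$ be the union of the $Q^*$. By (12) and (13) we can choose $n_l$ so large that

$$|Q\setminus Q^*|\le2^{-l-6}|Q|,\qquad2\pi\eta_l\max_{r<l}T_{n_r}\le2^{-l-5},\qquad m_l\ge4^l,\qquad2^l\le e^{cn_l/2}. \tag{14}$$

The first inequality keeps the volume of $E_l$ above $1/2$, so the construction continues.

Let $a_j$ be the numbers associated with $S=S_l$. The infinite convolution of the uniform densities on $[-a_j/2,a_j/2]$ is a smooth density supported in an interval of length $R(S_l)$. Its $j$-th derivative has $L^1$ norm at most $2^j/(a_1\cdots a_j)$ (Hörmander, 1990, Theorem 1.3.5). Convolve it with indicators of intervals and take the product over the coordinates. For each cell $Q$ of level $l$ this gives a smooth function $0\le\chi_Q\le1$ which equals $1$ on $Q^*$ and vanishes outside the interior of $Q$. Since $a_j$ is nonincreasing, its partial derivatives of order $j$ are bounded by $2^j/(a_1\cdots a_j)$. By (4), this is at most $2^jS_lM_j$.

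Let $\omega_Q$ be independent and uniform on $[0,2\pi]$, and put

$$\gamma=\sum_{l\ge1}\eta_l\sum_{Q\text{ of level }l}\omega_Q\chi_Q.$$

The partial derivatives of $\gamma$ of order $j$ are bounded by $2\pi2^jM_j$, so $\gamma\in C\{M\}$ for all values of the $\omega_Q$. Take $\xi_1,\xi_2,\dots$ uniform on $(0,1)^k$ and independent of the $\omega_Q$. Let

$$g(u)=(\gamma(u),0,\dots,0)\ \text{ if } d\le k,\qquad g(u)=(\gamma(u),u,0,\dots,0)\ \text{ if } d>k.$$

In both cases $f(\tau,0,\dots,0)=\int_{E_0}e^{i\tau\gamma}$. We abbreviate this to $f(\tau)$, and do the same for a given estimator $\tilde f_n$.

Fix $l$, and write $n=n_l$, $m=m_l$, $\eta=\eta_l$. By (13), almost surely at least $n\ge m$ cells of level $l$ contain none of $\xi_1,\dots,\xi_n$. Let $Q_1,\dots,Q_m$ be the first of them in a fixed order, and $\omega_1,\dots,\omega_m$ their coefficients. Let $\mathcal G$ be generated by $\xi_1,\dots,\xi_n$ and all the other coefficients. Then $\tilde f_n$ is $\mathcal G$-measurable, while, given $\mathcal G$, the $\omega_r$ are independent and uniform.

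Replace $\omega_1,\dots,\omega_m$ by a conditionally independent copy $\omega'_1,\dots,\omega'_m$, and denote the resulting functions by $\gamma'$ and $f'$. Outside $Q_1,\dots,Q_m$ we have $\gamma=\gamma'$.

On $Q_r$, the levels below $l$ contribute a constant $y_r$ to both functions. By Dirichlet's theorem there is an integer $1\le J\le6^m$ such that each of the numbers $J(y_r/\eta+\omega_r)$, $r\le m$, lies within $\pi/3$ of a multiple of $2\pi$. Take the least such $J$ and put $\tau=J/\eta$. By (14),

$$\tau\le6^m2^lS_l\le e^{cn}S_l=T_n.$$

Also by (14), the levels above $l$ change $\tau\gamma$ by at most $1/64$, and

$$\left|\frac1{|Q_r|}\int_{Q_r}e^{i\tau\gamma}-e^{i\tau(y_r+\eta\omega_r)}\right|\le\frac1{16}.$$

The same bound holds with $\gamma'$ and $\omega_r'$. By the choice of $J$, each $e^{i\tau(y_r+\eta\omega_r)}$ has real part at least $1/2$. Consequently

$$|f(\tau)-f'(\tau)|\ge|Q_1|\Big(\frac m2-\frac m8-|W|\Big),\qquad W=\sum_{r=1}^me^{i\tau y_r}e^{iJ\omega'_r}.$$

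Given $\mathcal G$ and $\omega_1,\dots,\omega_m$, the summands of $W$ are independent and uniform on the unit circle. Hence $P(|W|>m/8\mid\mathcal G)\le64/m$. If $|W|\le m/8$, then (13) and $m\ge cn/8$ give

$$|f(\tau)-f'(\tau)|\ge|Q_1|m/4\ge2\kappa,\qquad\kappa=2^{-k-8}c.$$

Let $C_l$ be the event that $|\tilde f_n-f|<\kappa$ at all the points $1/\eta,2/\eta,\dots,6^m/\eta$. These points lie in $[0,T_n]$. Define $C_l'$ in the same way with $f'$. Given $\mathcal G$, the two events are independent and equally probable, and they can both occur only if $|W|>m/8$. Therefore

$$P(C_l\mid\mathcal G)^2\le64/m_l,\qquad P(C_l)\le8\cdot2^{-l}.$$

By the Borel–Cantelli lemma and Fubini's theorem, there is a fixed choice of all the $\omega_Q$ for which almost surely only finitely many $C_l$ occur. For the corresponding $F\in\mathcal P(M,k,d)$, almost surely

$$\sup_{|t|\le T_{n_l}}|\tilde f_{n_l}(t)-f(t)|\ge\kappa\quad\text{for all large } l.$$

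In particular, $\tilde f_n$ is not consistent in probability. ■

## 4. Special classes

Since $R(\infty)$ equals $\infty$ or $0$, Theorem 2 with $T_n=\infty$ takes the following form.

**Corollary 1.** *An estimator which is consistent uniformly on $R^d$ for every $F\in\mathcal P(M,k,d)$ exists if and only if $C\{M\}$ is quasianalytic. In that case $\hat f_n$ is strongly consistent uniformly on $R^d$.*

Take $M_j=j!$, the analytic class. Because $U$ may be disconnected, the corollary covers all countable mixtures of atoms and of distributions having densities on analytic submanifolds of $R^d$, of any dimensions. The submanifolds need not be known. In contrast, for every non-quasianalytic class, uniform consistency on $R^2$ is impossible even for the vectors $(\gamma(\xi),\xi)$ with $\xi$ uniform on $(0,1)$ and $\gamma$ in the class.

**Corollary 2.** *Let $M_j=(j!)^s$ with $s>1$. An estimator which is consistent on the range $T_n$ for every $F\in\mathcal P(M,k,d)$ exists if and only if*

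$$\log T_n=O\big(n^{1/(k(s-1))}\big)\quad\text{when } s\le1+1/k,\qquad\log T_n=o(n)\quad\text{when } s>1+1/k.$$

**Proof.** Here $q_j=j^{-s}$, so $(j_0+1)^{-s}\le b\le j_0^{-s}$. The equality $SM_{j_0}b^{j_0}=1$ and Stirling's formula give $\log S=sj_0+O(\log(j_0+1))$. Thus

$$R(S)=j_0b+\sum_{j>j_0}j^{-s}\asymp(1+\log S)^{1-s},\qquad S\ge1.$$

Put $\beta=1/(k(s-1))$. Condition (3) now says that $(\log T_n-cn)_+=O(n^\beta)$ for every $c>0$. For $\beta\ge1$ this is equivalent to $\log T_n=O(n^\beta)$. For $\beta<1$ it is equivalent to $\log T_n=o(n)$. ■

Nothing is lost by using $\hat f_n$ outside the smooth model. For every $F$,

$$\sup_{|t|\le T_n}|\bar f_n(t;c)-f(t)|\le\int\min\big(1,\ e^{-cn}T_n|x-X_1|\big)\,dF(x).$$

By Lemma 1, $\hat f_n$ is therefore strongly consistent for every $F$ when $\log T_n=o(n)$. Corollary 2 with $k=1$ and $s=3$ shows that no estimator has this property on any other range. In particular, the suspicion of Lebedeva and Ushakov is correct.

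The realizations of $\hat f_n$ need not be characteristic functions. If $T_n$ is given, this can be arranged when $d=1$ or when $T_n$ is finite.

For $d=1$, each $f_n(t;c)$ is a characteristic function, since $\varphi$ is one and $w(t,X_r)=\varphi(ht\min_{j\le m}|X_r-X_j|)$. It is then enough to require (1) for all $|t|\le T_n$ simultaneously. The selected index does not depend on $t$, and the proof of Lemma 1 is unchanged.

For any $d$ and finite $T_n$, enumerate the characteristic functions of distributions with finitely many rational atoms and rational weights. Measure their distance from $\hat f_n$ by the supremum over the rational points of the ball $|t|\le T_n$, and take the first one whose distance is within $1/n$ of the infimum. Every characteristic function is a locally uniform limit of members of this list. So the error of the selected function on the ball is at most twice that of $\hat f_n$, plus $1/n$.
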